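\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\SM}{\mathrm{SM}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ar}{\leftarrow}
\newcommand{\no}{\mathit{not}\ }

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Merging First-Order Modules:\\
The Trade-Off between Modularity and Disjunction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harrison and Lierler showed that a coherent first-order modular logic program
can be collapsed into a single module. We ask what it costs to collapse an
arbitrary one. This can always be done without new predicates, at the price of
wider disjunctive heads, and we determine the worst-case price exactly. Fix the
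intensional predicates (of positive arity) and the head width of each module.
All programs with these parameters can be rewritten into modules of prescribed
head widths, with inputs kept extensional, if and only if a bin-packing condition
holds. With the same restriction on inputs, the condition remains necessary for
conservative extensions whose new predicates have smaller arity than all the
original intensional ones, and merging without new predicates can take
exponentially many rules. Finally, without new symbols, $n$ nondisjunctive
modules express more than $n-1$, already on finite interpretations of one binary
predicate.
\end{abstract}

\section{Introduction}

An answer set program is usually written in pieces, each of which has a meaning
of its own. \citet{hl16} formalize this practice by first-order modular logic
programs. Every module is evaluated by the operator SM \citep{fll11} with its own
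intensional predicates, and a stable model of the program is an interpretation
that satisfies all modules. For example, let the $i$-th of $n$ modules consist of
the rules
\begin{equation}\label{eq:reach}
p(X)\ar s_i(X). \qquad\qquad p(Y)\ar p(X),\,e_i(X,Y).
\end{equation}
with $p$ intensional. This module says that $p$ is the set of vertices reachable
from $s_i$ along $e_i$. Together, the modules say that $n$ reachability problems
have the same answer $p$.

Harrison and Lierler prove that the modules of a \emph{coherent} program can be
replaced by one module containing all their rules, and they show by an example
that this fails in general. Program~\eqref{eq:reach} is not coherent for $n>1$,
since its modules define the same predicate. Could some other single module
express it? More generally, does each additional module add expressive power?

The answer depends on how much disjunction is available. Call the largest number
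of intensional atoms in a head the \emph{width} of a module. As long as $s_i$ and
$e_i$ stay extensional and no symbols are added, the $n$
modules~\eqref{eq:reach} can be replaced by modules of widths $w_1,\dots,w_t$ if
and only if
\[
w_1+\dots+w_t\ \ge\ n .
\]
This is a special case of the results below.
\begin{itemize}
\item Every modular program is equivalent to one module of the same signature.
Its width is at most the largest total width of the modules that define a common
predicate (Theorem~\ref{thm:merge}).
\item For every pattern of shared intensional predicates of positive arity,
dividing the modules into groups and merging each group is optimal in the worst
case among rewritings that add no symbols and keep the inputs extensional
(Theorem~\ref{thm:pack}). Such a rewriting into one module may need exponentially
many rules (Theorem~\ref{thm:size}).
\item The bound $w_1+\dots+w_t\ge n$ also holds for a program whose only symbol
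is a binary predicate, so that it has no inputs (Theorem~\ref{thm:one}).
\item Conservative extensions that keep the inputs extensional do no better, if
their new predicates have smaller arity than the original intensional predicates
(Theorem~\ref{thm:cons}). This bound on the arity is sharp.
\end{itemize}
The lower bounds use no complexity-theoretic assumptions and put no limit on the
length of rules. All but the last hold even if only finite interpretations are
compared.

Splitting and module theorems \citep{oj08,jotw09,fllp09} give conditions under
which the plain union of modules is correct; they assume that the modules define
different atoms. A recent relative of the Harrison--Lierler formalism is studied
by \citet{fls26}. \citet{md14} combine ground modules with common outputs by
renaming these outputs, and Proposition~\ref{prop:rename} below is the
first-order form of their construction. \citet{si08} consider programs whose
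answer sets are the union or the intersection of those of two given programs. The
device of joining the heads and the bodies of two rules occurs in their work, and
\citet{acppv15} describe the stable models of a disjunction of propositional
formulas. Theorem~\ref{thm:merge} builds on this idea; what it adds is the
treatment of overlapping intensional signatures with optimal width.

Our main contribution is the lower bounds. The closest earlier result that we
know is by \citet{zz17}, who separate first-order disjunctive programs from
normal ones when the arities of auxiliary symbols are bounded. The theorems here
separate each width from the next and each number of modules from the next, and
they give the exact rate of exchange between the two.

Section~\ref{sec:review} reviews modular programs. Section~\ref{sec:merge}
describes the merging construction, Section~\ref{sec:trade} shows that it is
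optimal, and Section~\ref{sec:cons} turns to conservative extensions. Proofs are
given in the appendix.

\section{Review: Modular Programs}\label{sec:review}

We follow \citet{hl16}. A \emph{traditional program} is a finite set of rules
\[
a_1;\dots;a_k\ar a_{k+1},\dots,a_l,\ \no a_{l+1},\dots,\no a_m,\
\no\no a_{m+1},\dots,\no\no a_n ,
\]
identified with the conjunction of the corresponding universally closed
implications. The atoms $a_{k+1},\dots,a_l$ form the \emph{positive body}.
Equality may occur only in $a_{k+1},\dots,a_m$. The choice rule $\{a\}\ar B$
stands for $a\ar B,\no\no a$.

A \emph{def-module}, or simply a \emph{module}, is a formula $\SM_\bp[F]$, where
$F$ is a traditional program and $\bp$ is a set of predicates of $F$, called
\emph{intensional}. It denotes
$F\wedge\neg\exists\mathbf u\,(\mathbf u<\bp\wedge F^*(\mathbf u))$. Here $F^*$
replaces $\bp$ by $\mathbf u$ in atoms, commutes with $\wedge$, $\vee$ and the
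quantifiers, and turns $G\to H$ into $(G^*\to H^*)\wedge(G\to H)$; the formula
$\neg G$ is $G\to\bot$.

A \emph{modular program} $P$ is a finite set of modules. Its signature, its set
of predicates, and the set of predicates intensional in at least one of its
modules are denoted by $\sigma(P)$, $\pi(P)$ and $\iota(P)$. A \emph{stable
model} of $P$ is an interpretation of $\sigma(P)$, finite or infinite, that
satisfies all its modules. Two modular programs are \emph{equivalent} if they
have the same signature and the same stable models. A program $P'$ is a
\emph{conservative extension} of $P$ if $\sigma(P')$ is obtained from $\sigma(P)$
by adding predicates, and restriction to $\sigma(P)$ is a bijection from the
stable models of $P'$ onto those of $P$.

We use SM through its familiar description by unfounded sets
\citep{lrs97,lm11}. An \emph{atom of} an interpretation $I$ is an expression
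$q(c_1,\dots,c_m)$ that is true in $I$, where $q$ is a predicate other than
equality and the $c_i$ are elements of the universe. It is a \emph{$\bp$-atom} if
$q\in\bp$. An \emph{instance} of a rule in $I$ is obtained by assigning elements
to its variables. An instance \emph{supports} a set $U$ of atoms of $I$ if
\begin{itemize}
\item its body is true in $I$,
\item no atom of its positive body belongs to $U$, and
\item every atom of its head that is true in $I$ belongs to $U$.
\end{itemize}

\begin{lemma}\label{lem:support}
An interpretation $I$ satisfies $\SM_\bp[F]$ iff it satisfies $F$ and every
nonempty set of $\bp$-atoms of $I$ is supported by an instance of a rule of $F$.
\end{lemma}

\section{Merging Modules}\label{sec:merge}

The \emph{width} of $\SM_\bp[F]$ is the least $d\ge1$ such that no head in $F$
contains more than $d$ atoms with predicates from $\bp$. Thus nondisjunctive
modules, which may contain choice rules and constraints, have width~1.

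Let $P=\{\SM_{\bp_1}[F_1],\dots,\SM_{\bp_n}[F_n]\}$, let $d_i$ be the width of
the $i$-th module, and for a predicate $q$ let
\[
\delta(q)=\{i : q\in\bp_i\}.
\]
The \emph{load} of $P$ is the maximum of $\sum_{i\in\delta(q)}d_i$ over
$q\in\iota(P)$, or 1 if $\iota(P)$ is empty.

For a rule $R$ of $F_i$, form the rule $\widehat R$ as follows. Every head atom
$a$ whose predicate is not in $\bp_i$ is moved to the body as $\no a$. Every atom
$a$ of the positive body whose predicate is not in $\bp_i$, other than an
equality, is replaced by $\no\no a$. The program $\mathit{merge}(P)$ consists of
two groups of rules.
\begin{enumerate}
\item[(M1)] For every rule $a_1;\dots;a_k\ar B$ of every $F_i$, the constraint
$\ar B,\no a_1,\dots,\no a_k$.
\item[(M2)] For every $q\in\iota(P)$, every choice of rules $R_i\in F_i$
$(i\in\delta(q))$, with variables renamed apart, and every atom $a$ with
predicate $q$ in the head of one of them, the rule
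\[
\bigvee_{i\in\delta(q)}\mathit{head}(\widehat R_i)\ \ar\
\bigwedge_{i\in\delta(q)}\mathit{body}(\widehat R_i),\ \no\no a .
\]
\end{enumerate}

For instance, take~\eqref{eq:reach} with $n=2$. After dropping double negations,
which are redundant in this example, the rules (M2) are
\[
\begin{array}{l}
p(X);p(X')\ar s_1(X),\,s_2(X').\\
p(X);p(Y')\ar s_1(X),\,p(X'),\,e_2(X',Y').\\
p(Y);p(X')\ar p(X),\,e_1(X,Y),\,s_2(X').\\
p(Y);p(Y')\ar p(X),\,e_1(X,Y),\,p(X'),\,e_2(X',Y').
\end{array}
\]
In a model of the constraints, these rules support a set exactly when both
original modules do.

\begin{theorem}[Merging Theorem]\label{thm:merge}
Every modular program $P$ is equivalent to the single module
$\SM_{\iota(P)}[\mathit{merge}(P)]$, whose width is at most the load of $P$.
\end{theorem}

In particular, positive recursion between modules with disjoint intensional
signatures does not increase the width. Only shared intensional predicates do.

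The module $\SM_q[\{q(\bX)\}]$ is satisfied by every interpretation. Add it to
$P$ for each $q\in\pi(P)\setminus\iota(P)$ and merge. All predicates of the
resulting module are intensional, so its Herbrand models are the answer sets of
its rules, provided that there is an object constant
\citep[Theorem~1]{hl16}. This extends the connection between modular and
traditional programs beyond the coherent case.

\begin{cor}
If $\sigma(P)$ contains an object constant, then the Herbrand stable models of
$P$ are the answer sets of a traditional program of signature $\sigma(P)$.
\end{cor}

\section{Trading Modules for Disjunction}\label{sec:trade}

A \emph{shape} is a list $\Sigma=((\bp_1,d_1),\dots,(\bp_n,d_n))$, where each
$\bp_i$ is a nonempty finite set of predicates of positive arity and each $d_i$
is a positive integer. A program \emph{has shape} $\Sigma$ if it consists of
modules $\SM_{\bp_i}[F_i]$ of width at most $d_i$. A \emph{budget} is a tuple
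$\bw=(w_1,\dots,w_t)$ of positive integers. A program \emph{fits} $\bw$ if its
modules can be given distinct indices $j\le t$ so that module $j$ has width at
most $w_j$. The shape $\Sigma$ \emph{packs into} $\bw$ if there is a function
$c:\{1,\dots,n\}\to\{1,\dots,t\}$ such that
\begin{equation}\label{eq:pack}
\sum_{i\in\delta(q),\ c(i)=j} d_i\ \le\ w_j
\qquad\text{for all predicates $q$ and all $j\le t$.}
\end{equation}
The \emph{inputs} of $P$ are the predicates in $\pi(P)\setminus\iota(P)$. A
program $P'$ \emph{respects} them if none of them belongs to $\iota(P')$.

For each shape $\Sigma$ we define a program $P_\Sigma$ that
generalizes~\eqref{eq:reach}. Let $r$ be the least arity of a predicate in
$\Sigma$. Boldface letters stand for disjoint $r$-tuples of distinct variables.
If $q$ has arity greater than $r$, then $q(\bX)$ is formed by repeating the last
variable of $\bX$. The $i$-th module of $P_\Sigma$ has the intensional predicates
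$\bp_i$ and the rules
\begin{align}
q(\bX_1);\dots;q(\bX_{d_i})&\ar s_{i,q}(\bX_1,\dots,\bX_{d_i})
  &&(q\in\bp_i),\label{eq:seed}\\
q(\bY)&\ar q'(\bX),\ e_{i,q',q}(\bX,\bY)
  &&(q,q'\in\bp_i).\label{eq:edge}
\end{align}
The predicates $s_{i,q}$ and $e_{i,q',q}$ are its inputs. This program contains
no negation, equality or function symbols. Nevertheless, it is as hard to merge
as any program of its shape.

\begin{theorem}[Packing Theorem]\label{thm:pack}
For any shape $\Sigma$ and budget $\bw$, the following conditions are equivalent:
\begin{enumerate}
\item[(i)] $\Sigma$ packs into $\bw$;
\item[(ii)] every program $P$ of shape $\Sigma$ is equivalent to a program that
fits $\bw$ and respects the inputs of $P$;
\item[(iii)] some program of signature $\sigma(P_\Sigma)$ fits $\bw$, respects
the inputs of $P_\Sigma$, and has the same finite stable models as $P_\Sigma$.
\end{enumerate}
\end{theorem}

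Three special cases can be read off from~\eqref{eq:pack}.

\begin{cor}
Consider equivalent rewritings that respect inputs.
\begin{enumerate}
\item[(a)] The least width of a single module expressing $P_\Sigma$ is the load
of $P_\Sigma$.
\item[(b)] If all $d_i$ equal $1$, then the least number of modules of width $1$
expressing $P_\Sigma$ is the chromatic number of the graph on $\{1,\dots,n\}$ in
which distinct $i,i'$ are adjacent when $\bp_i\cap\bp_{i'}\neq\emptyset$.
\item[(c)] For every $d\ge2$, some module of width $d$ cannot be expressed by any
number of modules of smaller width.
\end{enumerate}
\end{cor}

So modules can always be exchanged for disjunction, but the exchange cannot
always be reversed.

The idea of the lower bound is easiest to see for~\eqref{eq:reach}. Let all $e_i$
describe the same tree, a center with $n$ long legs, and let $s_i$ hold at the
end of the $i$-th leg. Each module of a rewriting must support the set of all
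$p$-atoms. If the widths add up to less than $n$, then the heads of the
supporting instances all miss some leg, say the $i$-th. No instance is long
enough to traverse this leg, so none of them checks that $s_i$ is connected to
its head. We exploit this to construct an interpretation that the rewriting
accepts, although a part of it is unreachable from $s_i$.

The same construction shows that the product in (M2) cannot be avoided. Let
$P_{n,m}$ be obtained from~\eqref{eq:reach} by replacing the first rule of the
$i$-th module with the $m$ rules $p(X)\ar s_{i,a}(X)$, $1\le a\le m$. It has
$n(m+1)$ rules, and (M2) produces at most $n(m+1)^n$.

\begin{theorem}\label{thm:size}
If a module $\SM_p[G]$ has the same signature and the same finite stable models
as $P_{n,m}$, then $G$ has at least $m^n$ rules.
\end{theorem}

One may suspect that the hierarchy comes from the requirement that inputs stay
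extensional. It does not: it is present also for programs that have no inputs.

\begin{theorem}\label{thm:one}
Let $e$ be a binary predicate. For every $n\ge1$ there is a program $E_n$ of
signature $\{e\}$, consisting of $n$ nondisjunctive modules, such that for every
budget $\bw$ the following conditions are equivalent:
\begin{enumerate}
\item[(i)] $w_1+\dots+w_t\ge n$;
\item[(ii)] $E_n$ is equivalent to a program that fits $\bw$;
\item[(iii)] some program of signature $\{e\}$ fits $\bw$ and has the same finite
stable models as $E_n$.
\end{enumerate}
\end{theorem}

\section{Conservative Extensions}\label{sec:cons}

New predicates remove the need for wider heads, because each module can work with
its own copy of a shared predicate \citep[cf.][]{md14}.

\begin{prop}\label{prop:rename}
A modular program $P$ whose modules have width at most $d$ has a conservative
extension that consists of one module of width at most $d$, respects the inputs
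of $P$, and has as its only new predicates copies of predicates from $\iota(P)$.
\end{prop}

Could less be enough? For example, one might try to merge the
modules~\eqref{eq:reach} with a few propositional atoms that select the module
whose minimality is being tested. The next theorem rules this out, together with
its analogues for all higher arities.

\begin{theorem}\label{thm:cons}
Let $\Sigma$ be a shape, $r$ the least arity of its predicates, and $\bw$ a
budget. The following conditions are equivalent:
\begin{enumerate}
\item[(i)] $\Sigma$ packs into $\bw$;
\item[(ii)] $P_\Sigma$ has a conservative extension that fits $\bw$, respects the
inputs of $P_\Sigma$, and has only new predicates of arity less than $r$.
\end{enumerate}
\end{theorem}

If all predicates of $\Sigma$ have arity $r$, we obtain a sharp threshold. New
predicates of arity less than $r$, however many, save nothing on $P_\Sigma$. New
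predicates of arity $r$ reduce it to one module of width $\max_i d_i$. The proof
of Theorem~\ref{thm:cons} uses two features of the Harrison--Lierler definition:
expansions are unique, and infinite interpretations are allowed.

\section{Conclusion}

Modules that define a common predicate can be merged by means of disjunction. In
the worst case their widths add up, and among rewritings that respect inputs and
add no symbols, nothing improves on merging them in groups. Two questions remain
open. We do not know whether Theorem~\ref{thm:cons} holds when conservativity is
required on finite interpretations only. We also do not know how many new
predicates of arity $r$ are needed to meet a given budget.

\appendix
\section{Appendix: Proofs of Theorems}

\subsection{Proofs of Lemma~\ref{lem:support}, Theorem~\ref{thm:merge} and
Proposition~\ref{prop:rename}}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
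Let $I\models F$. The values of $\mathbf u$ with $\mathbf u<\bp$ are obtained by
removing a nonempty set $U$ of $\bp$-atoms from $I$. For such $\mathbf u$, the
formula $(\neg a)^*$ is equivalent to $\neg a$, and $(\neg\neg a)^*$ is
equivalent to $\neg\neg a$. Hence $F^*(\mathbf u)$ says that every instance with
a true body and no positive body atom in $U$ has a true head atom outside $U$. In
other words, no instance supports $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:merge}]
The claims about the signature and the width are immediate. In classical logic,
the constraints (M1) are equivalent to $F_1\wedge\dots\wedge F_n$, and the rules
(M2) follow from them. Let $I$ be a model of this conjunction. We compare the
support conditions of Lemma~\ref{lem:support}.

Suppose that $I$ is a stable model of $P$. Let $U$ be a nonempty set of
$\iota(P)$-atoms of $I$, and let $U_i$ be the set of $\bp_i$-atoms in $U$. Choose
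$l$ with $U_l\ne\emptyset$ and an instance of a rule $R_l\in F_l$ that supports
$U_l$. Since $I\models F_l$, this instance has a true head atom $a$, and
$a\in U_l$. Let $q$ be the predicate of $a$. For every other $i\in\delta(q)$ the
set $U_i$ contains $a$, so it is supported by an instance of some $R_i\in F_i$.

These instances, together with $a$, give an instance of a rule (M2). Its body is
true: the true head atoms of $R_i$ lie in $U_i$, so the atoms moved to the body
of $\widehat R_i$ are false. Apart from equalities, the positive body of
$\widehat R_i$ consists of $\bp_i$-atoms outside $U_i$, and these are outside
$U$. All true head atoms lie in $U$. Thus $U$ is supported.

Conversely, suppose that $I$ satisfies the merged module, and let $U$ be a
nonempty set of $\bp_i$-atoms of $I$. Constraints have false bodies, so $U$ is
supported by an instance of a rule (M2), formed for some $q$ and $a$. The atom
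$a$ is true and occurs in the head. Therefore $a\in U$, and so $i\in\delta(q)$.
Consider the corresponding instance of $R_i$. Its body is true. The $\bp_i$-atoms
of its positive body are outside $U$, and $U$ contains no other kind of atom. Its
true head atoms are head atoms of $\widehat R_i$, so they lie in $U$. Thus $R_i$
supports $U$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rename}]
In the $i$-th module, replace every $q\in\bp_i$ by a new predicate $q_i$. Add a
module without intensional predicates that consists of all constraints
$\ar q(\bX),\no q_i(\bX)$ and $\ar q_i(\bX),\no q(\bX)$, where $\bX$ is a tuple
of distinct variables of the appropriate length. This module forces $q_i=q$, so
the result is a conservative extension of $P$. Its load is at most $d$. Now apply
Theorem~\ref{thm:merge}.
\end{proof}

\subsection{Networks}\label{app:net}

From now on all programs are free of function symbols, including object
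constants. Substructures are induced, and embeddings are injective maps that
preserve and reflect all relations. An instance mentions only atoms over the set
$X$ of values of its variables. An embedding of the substructure on $X$ into
another interpretation therefore \emph{transports} the instance, and preserves
the truth values of all its atoms. We note two consequences.
\begin{enumerate}
\item[(L1)] A substructure of a model of $F$ is a model of $F$.
\item[(L2)] If a substructure $I_0$ of $I$ satisfies $\SM_\bp[F]$, then every set
$U$ of $\bp$-atoms of $I$ that contains an atom of $I_0$ is supported in $I$.
Indeed, take an instance in $I_0$ that supports the part of $U$ lying in $I_0$.
\end{enumerate}

Fix a shape $\Sigma$, and let $Q=\bp_1\cup\dots\cup\bp_n$. A \emph{network} $M$
consists of a finite set $V(M)$ of vertices, each with a \emph{sort} in $Q$, and,
for each $i\le n$,
\begin{itemize}
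\item an undirected graph on the vertices with sorts in $\bp_i$, whose edges are
called \emph{$i$-edges};
\item a family of \emph{$i$-seeds}, each of which is a nonempty set of at most
$d_i$ vertices of one sort from $\bp_i$.
\end{itemize}
We write $M|S$ for the subnetwork induced on $S$. Embeddings of networks preserve
sorts, and preserve and reflect $i$-edges and $i$-seeds. A network is
\emph{good} if, for each $i$, every connected component of its $i$-th graph
includes an $i$-seed.

To \emph{cap} a set $N$ of vertices, add a new vertex $y_q$ of sort $q$ for each
$q\in Q$. For every $l\in\delta(q)$, make $\{y_q\}$ an $l$-seed and join $y_q$ by
$l$-edges to all vertices of sort $q$ in $N$. Then $N$ and the new vertices
induce a good network. In particular, every network $M$ is an induced subnetwork
of a good network $M^+$.

A nonempty network $M$ determines an interpretation $[M]$ of $\sigma(P_\Sigma)$
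with universe $V(M)\times\{1,\dots,r\}$. Write $\bar v$ for
$((v,1),\dots,(v,r))$. The atoms of $[M]$ are
\begin{itemize}
\item $q(\bar v)$, where $v$ has sort $q$;
\item $e_{i,q',q}(\bar u,\bar v)$, where $\{u,v\}$ is an $i$-edge and $u,v$ have
sorts $q',q$;
\item $s_{i,q}(\bar v_1,\dots,\bar v_{d_i})$, where $\{v_1,\dots,v_{d_i}\}$ is an
$i$-seed of sort $q$.
\end{itemize}
We identify a vertex $v$ of sort $q$ with the atom $q(\bar v)$. Embeddings of
networks induce embeddings of these interpretations.

The interpretation $[M]$ satisfies all rules of $P_\Sigma$. A set $U$ of
$\bp_i$-atoms is supported by~\eqref{eq:seed} iff it includes an $i$-seed, and
by~\eqref{eq:edge} iff some $i$-edge has exactly one end in $U$. By
Lemma~\ref{lem:support},
\begin{equation}\label{eq:good}
[M]\text{ is a stable model of }P_\Sigma\quad\text{iff}\quad M\text{ is good.}
\end{equation}

Fix $k\ge1$; it will bound the number of variables in a rule. For $q\in Q$, the
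\emph{spider} $T_q$ is the following network, in which all vertices have sort
$q$. It has a center and, for each $l\in\delta(q)$, exactly $d_l$ paths called
\emph{$l$-legs}. All legs are disjoint. Each has $k+1$ vertices, of which the
first is adjacent to the center and the last is called the \emph{tip}. For every
$l\in\delta(q)$, all edges of this tree are $l$-edges, and the set of tips of the
$l$-legs is the only $l$-seed. Spiders are good.

\begin{lemma}\label{lem:trap}
Let $i\le n$, and for $q\in\bp_i$ let $T_q^-$ be $T_q$ without its $i$-seed.
There is a network $B$ that is not good, such that every nonempty
$U\subseteq V(B)$ has one of the following properties.
\begin{enumerate}
\item[(a)] There are a good network $D$ and a nonempty $U_0\subseteq V(D)$ such
that, for every $S\subseteq V(D)$ with $|S|\le k$, some embedding
$\varphi:D|S\to B$ satisfies $\varphi^{-1}(U)=U_0\cap S$.
\item[(b)] For every $q\in\bp_i$, the network $T_q^-$ embeds into $B|U$.
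Moreover, for every $i$-leg $L$ of $T_q$ and every $S\subseteq V(T_q)$ with
$|S|\le k$, some embedding $\varphi:T_q|S\to B$ satisfies
$\varphi(S\setminus L)\subseteq U$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first build a network $C$ without $i$-seeds, by a variant of the product
construction for vertex colorings \citep[cf.][]{fol70}.

For all $q\in\bp_i$, $a\in\{1,2\}$ and $x\in V(T_q)$, take a \emph{row}
$R(q,a,x)$. This is a path of $k+1$ new vertices of sort $q$, joined by
$i$-edges. A \emph{$(q,a)$-transversal} is a map $\psi$ on $V(T_q)$ with
$\psi(x)\in R(q,a,x)$ for all $x$. Add the images of all edges and seeds of
$T_q^-$ under all $(q,a)$-transversals.

Next, for each $q\in\bp_i$ add a \emph{hub} $h_q$ of sort $q$. Join it by
$i$-edges to the other hubs and to the first vertex of every row of sort $q$. For
$l\in\delta(q)\setminus\{i\}$, make $\{h_q\}$ an $l$-seed and join $h_q$ by
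$l$-edges to all vertices in rows of sort $q$. This completes $C$. Every
$(q,a)$-transversal is an embedding of $T_q^-$ into $C$, because an edge or seed
within its image was copied along some $(q,a)$-transversal, and so comes from the
corresponding vertices of $T_q^-$.

Now consider triples $(K,Z,\psi)$, where $K$ is a network with at most $k$
vertices, $Z\subseteq V(K)$, no $i$-edge of $K$ has exactly one end in $Z$, and
$\psi$ embeds $K|(V(K)\setminus Z)$ into $C$. Up to isomorphism there are
finitely many such triples. For each of them, extend $\psi$ by sending $Z$ to new
vertices, and add the images of those edges and seeds of $K$ that meet $Z$.
Finally, cap the set of all these new vertices. Call the result $B$, and let
$N=V(B)\setminus V(C)$.

Every edge or seed added for a triple contains a vertex that is new for that
triple, and every edge or seed added in capping contains a cap vertex. Therefore
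$B|V(C)=C$, and:
\begin{enumerate}
\item[(E)] For every triple $(K,Z,\psi)$ as above, $\psi$ extends to an embedding
of $K$ into $B$ that maps $Z$ into $N$.
\end{enumerate}
The network $B|N$ is good. No $i$-edge joins $C$ to $N$, and $C$ includes no
$i$-seed, so $B$ is not good.

Let $U\subseteq V(B)$ be nonempty. If $U$ meets $N$, then (a) holds with $D=B|N$,
$U_0=U\cap N$ and identity embeddings. So assume that $U\subseteq V(C)$. Choose
$u\in U$, and choose $a\in\{1,2\}$ so that $u$ belongs to no row of the form
$R(q,a,x)$.

\emph{Case 1: $U$ meets every row $R(q,a,x)$.} We show (b). For $q\in\bp_i$ there
is a $(q,a)$-transversal $\psi$ with image in $U$, which gives the first claim.
Let $L$ and $S$ be as in the second claim. Some vertex of $L$ is not in $S$. Let
$Z$ consist of the vertices of $S\cap L$ that come after it. No edge joins $Z$ to
$S\setminus Z$. The tip of $L$ is not in $S\setminus Z$, so $T_q$ and $T_q^-$
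agree on $S\setminus Z$. Apply (E) to $T_q|S$, $Z$ and the restriction of $\psi$.
The resulting embedding maps $S\setminus Z$, and hence $S\setminus L$, into $U$.

\emph{Case 2: some row $R=R(q,a,x)$ is disjoint from $U$.} We show (a). Take the
subnetwork of $C$ induced on the hubs, the row $R$, and the row containing $u$ if
there is one. Let $D$ be obtained from it by making the last vertex of $R$ a
one-element $i$-seed. The $i$-th graph of $D$ is connected, and the hubs provide
seeds for the other graphs, so $D$ is good. The set $U_0=U\cap V(D)$
contains $u$.

Let $S\subseteq V(D)$ with $|S|\le k$. Some vertex of $R$ is not in $S$. Let $Z$
consist of the vertices of $S\cap R$ that come after it. By the choice of $a$,
the only $i$-edge of $D$ leaving $R$ joins its first vertex to a hub. Hence no
$i$-edge joins $Z$ to $S\setminus Z$. The last vertex of $R$ is not in
$S\setminus Z$, so $D$ and $C$ agree on $S\setminus Z$. By (E), the identity on
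$S\setminus Z$ extends to an embedding $\varphi:D|S\to B$ with
$\varphi(Z)\subseteq N$. Both $Z$ and $N$ are disjoint from $U$, so
$\varphi^{-1}(U)=U_0\cap S$.
\end{proof}

In the next lemma, $S$ will be the set of vertices mentioned by a supporting
instance, and $H$ the set of its true head atoms.

\begin{lemma}\label{lem:cert}
Suppose that $\Sigma$ does not pack into $\bw$. Suppose that for every $j\le t$,
every good network $M$ and every nonempty $U_0\subseteq V(M)$ we are given sets
$S=S_j(M,U_0)\subseteq V(M)$ and $H=H_j(M,U_0)\subseteq S\cap U_0$ with
$|S|\le k$ and $|H|\le w_j$. Then there is a network $B$, not good, with the
following property. For every $j\le t$ and every nonempty $U\subseteq V(B)$ there
are $M$, $U_0$ as above and an embedding $\varphi:M|S\to B$ such that
\begin{equation}\label{eq:cert}
\varphi(H)\subseteq U\qquad\text{and}\qquad
\varphi(S\setminus U_0)\cap U=\emptyset .
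\end{equation}
\end{lemma}

\begin{proof}
For $q\in\bp_i$, say that $j$ \emph{covers} $(i,q)$ if $H_j(T_q,V(T_q))$ meets
all $d_i$ of the $i$-legs of $T_q$. The legs are disjoint. So, for fixed $j$ and
$q$, the sum of the $d_i$ such that $j$ covers $(i,q)$ is at most $w_j$. If for
every $i$ some index $c(i)$ covered $(i,q)$ for all $q\in\bp_i$, then $c$ would
satisfy~\eqref{eq:pack}. Hence there is an $i$ such that, for every $j$, the set
$H_j(T_q,V(T_q))$ misses an $i$-leg $L$ of $T_q$ for some $q\in\bp_i$.

Take $B$ from Lemma~\ref{lem:trap} for this $i$, and let $j$ and $U$ be given. If
$U$ has property (a), use $M=D$ and the set $U_0$ given there. If $U$ has
property (b), use $M=T_q$ and $U_0=V(T_q)$, with $q$ and $L$ chosen for $j$ as
above. Then $H\subseteq S\setminus L$ and $S\setminus U_0=\emptyset$, so the
embedding in (b) satisfies~\eqref{eq:cert}.
\end{proof}

\subsection{Proof of the Packing Theorem (Theorem~\ref{thm:pack})}
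\label{app:pack}

\begin{proof}
To derive (ii) from (i), merge for each $j$ the modules with $c(i)=j$, if there
are any. By Theorem~\ref{thm:merge} and~\eqref{eq:pack}, the result has width at
most $w_j$. Clearly (ii) implies (iii).

Let $P'$ be as in (iii). We may assume that $P'$ consists of modules
$G_1,\dots,G_t$, where $G_j$ has width at most $w_j$, and that in each of them
every predicate other than the inputs of $P_\Sigma$ is intensional. To achieve
this, merge $G_j$ with the valid modules $\SM_q[\{q(\bX)\}]$ for the missing
predicates $q$, where $\bX$ is a full tuple of distinct variables. By
Theorem~\ref{thm:merge} the width does not grow. Unused indices $j$ receive valid
modules in the same way. Let $k\ge1$ bound the number of variables in a rule of
$P'$.

Suppose that $\Sigma$ does not pack into $\bw$. Let $M$ be good and let
$U_0\subseteq V(M)$ be nonempty. By~\eqref{eq:good} and
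Lemma~\ref{lem:support}, we can choose an instance of a rule of $G_j$ that
supports $U_0$ in $[M]$. Let $S_j(M,U_0)$ be the set of vertices $v$ such that
some $(v,b)$ is the value of a variable in this instance. Let $H_j(M,U_0)$ be the
set of its true head atoms. These sets satisfy the assumptions of
Lemma~\ref{lem:cert}. Let $B$ be the network given by that lemma.

The interpretation $[B]$ is a substructure of $[B^+]$, so by (L1) it satisfies
all rules of $P'$. Given $j$ and a nonempty $U\subseteq V(B)$, take $M$, $U_0$
and $\varphi$ from the lemma, and transport the chosen instance along $\varphi$.
Its body is true. Its true head atoms form $\varphi(H)$, and the $Q$-atoms of its
positive body lie in $\varphi(S\setminus U_0)$. By~\eqref{eq:cert}, it supports
$U$. So $[B]$ is a finite stable model of $P'$. By~\eqref{eq:good} it is not a
stable model of $P_\Sigma$, a contradiction.
\end{proof}

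\subsection{Proof of Theorem~\ref{thm:size}}

\begin{proof}
Let $k\ge1$ bound the number of variables in a rule of $G$. Consider networks for
the shape consisting of $n$ pairs $(\{p\},1)$, and let $T=T_p$. Fix
$\alpha\in\{1,\dots,m\}^n$. Regard $[M]$ as an interpretation of
$\sigma(P_{n,m})$ in which $s_{i,\alpha_i}$ describes the $i$-seeds and the other
$s_{i,a}$ are empty. Then $[M]$ satisfies $\SM_p[G]$ iff $M$ is good.

Choose a rule $R_\alpha$ of $G$ and an instance of it that supports $V(T)$ in
$[T]$. Its positive body contains no $p$-atom. Say that a rule \emph{requires} a
predicate if the predicate occurs in its positive body or under double negation.
The body of the chosen instance is true, so $R_\alpha$ requires no $s_{i,a}$ with
$a\ne\alpha_i$. We claim that it requires every $s_{i,\alpha_i}$. It then follows
that the $m^n$ rules $R_\alpha$ are distinct.

Suppose that $R_\alpha$ does not require $s_{i,\alpha_i}$. Deleting the $i$-seed
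then leaves the body true and creates no true head atom. So the same instance
supports $V(T)$ in $[T^-]$. Take $B$ from Lemma~\ref{lem:trap} for this $i$. By
(L1), applied to $[B^+]$, the interpretation $[B]$ satisfies $G$. Let
$U\subseteq V(B)$ be nonempty. If (a) holds, then an instance that supports $U_0$
in $[D]$ can be transported to one that supports $U$. If (b) holds, then the
embedding of $T^-$ into $B|U$ transports our instance of $R_\alpha$ to one that
supports $U$. So $[B]$ satisfies $\SM_p[G]$, although $B$ is not good. This is a
contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

An \emph{oriented graph} is a finite interpretation of $\{e\}$ without loops and
without pairs of opposite arcs. Its atoms are its arcs. Copies are induced, and
connectivity ignores directions. We use the following case of the theorem of
\citet{nr77,nr83} on classes defined by forbidden irreducible substructures.

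\begin{quote}
Let $K$ be a tournament, and let $A$ and $Y$ be linearly ordered oriented graphs
that contain no copy of $K$. There is a linearly ordered oriented graph $W$,
containing no copy of $K$, with the following property. For every 2-coloring of
the ordered copies of $A$ in $W$, there is an ordered copy of $Y$ in $W$ within
which all ordered copies of $A$ have the same color.
\end{quote}

\begin{lemma}\label{lem:ramsey}
Let $k\ge1$, let $K$ be a tournament with at least three vertices, and let $T^-$
be an oriented graph with no copy of $K$. There is an oriented graph $W$ with no
copy of $K$ such that, for every set $U$ of arcs, $W$ contains either a copy of
$T^-$ with all arcs in $U$, or an induced directed path on $k+1$ vertices with no
arc in $U$.
\end{lemma}

\begin{proof}
Let $Y$ be the disjoint union of $T^-$ and two directed paths on $k+1$ vertices.
Order it so that one path is increasing and the other is decreasing. Apply the
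quoted theorem to $Y$ with an increasing arc as $A$, and then to the resulting
graph with a decreasing arc as $A$. In the graph $W$ so obtained, color the arcs
by membership in $U$. There is a copy of $Y$ in which all increasing arcs have
one color and all decreasing arcs have one color. If both kinds lie in $U$, take
the copy of $T^-$. Otherwise take one of the two paths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Choose $N\ge3$ and pairwise nonisomorphic tournaments $K_1,\dots,K_n$ on
$\{1,\dots,N\}$, each containing the arc $(1,2)$. The $i$-th module of $E_n$ has
$e$ intensional and consists of the rules
\begin{gather*}
\{e(X,Y)\}\ar e(X,Z).\qquad \{e(X,Y)\}\ar e(Z,X).\\
\{e(X,Y)\}\ar e(Y,Z).\qquad \{e(X,Y)\}\ar e(Z,Y).\\
e(X_1,X_2)\ar\bigwedge_{(a,b)\text{ an arc of }K_i}\no\no e(X_a,X_b).
\end{gather*}
Every oriented graph satisfies these rules. The choice rules support a set $U$ of
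arcs iff an arc in $U$ shares a vertex with an arc outside $U$. The last rule
supports $U$ iff $U$ contains the arc $(1,2)$ of some copy of $K_i$. So an
oriented graph is a stable model of $E_n$ iff each of its components that has an
arc contains copies of all of $K_1,\dots,K_n$.

Condition (i) implies (ii) by Theorem~\ref{thm:merge}, and (ii) implies (iii).
Suppose that $P'$ is as in (iii) and that $w_1+\dots+w_t<n$. Let $k\ge1$ bound
the number of variables in its rules.

An \emph{$l$-arm} consists of a directed path $y_0\to\dots\to y_k$, a disjoint
copy of $K_l$, and an arc from $y_k$ to vertex $1$ of that copy. Let $T$ consist
of one $l$-arm for each $l\le n$ and a center with an arc to the first vertex of
each arm. This graph is a stable model. For each module of $P'$ in which $e$ is
intensional, choose an instance that supports the set of all arcs of $T$. These
instances have no arcs in their positive bodies, and together they have fewer
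than $n$ true head atoms. An arc touches at most one arm. So there is an $i$ such
that none of these head atoms touches the $i$-arm.

Let $T^-$ be $T$ without the vertices of its copy of $K_i$. All triangles of
$T^-$ lie within the other tournaments, so $T^-$ contains no copy of $K_i$. Take
$W$ from Lemma~\ref{lem:ramsey} for $K_i$ and $T^-$. Form $C$ from disjoint
copies $W_1,W_2$ of $W$ and a copy of $T^-$ with center $c$, by adding, for every
vertex $x$ of $W_1$ or $W_2$, a new vertex $x'$ and arcs $c\to x'\to x$. The
added arcs lie in no triangle. So $C$ is connected and contains no copy of $K_i$.

Let $B$ be the disjoint union of $T$ and $C$. It is not a stable model. It
becomes one if we add a vertex with arcs to both centers, so by (L1) it satisfies
all rules of $P'$. Hence there are a module $G$ of $P'$ with $e$ intensional and
a nonempty set $U$ of arcs of $B$ that $G$ does not support. By (L2), $U$
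contains no arc of $T$. Choose $u\in U$. Choose $a\in\{1,2\}$ so that $u$ is an
arc of the graph $C_0$ obtained from $C$ by deleting $x$ and $x'$ for all $x$ in
$W_a$. Apply Lemma~\ref{lem:ramsey} to $W_a$.

\emph{Case 1: $W_a$ contains a copy of $T^-$ with all arcs in $U$.} Let $S$ be
the set of values of the variables in the instance chosen for $G$. It misses some
path vertex $y_b$ of the $i$-arm of $T$. Let $Z$ be the part of $S$ that lies in
this arm beyond $y_b$, including its vertices in $K_i$. No arc joins $Z$ and
$S\setminus Z$, and $S\setminus Z$ lies in $T^-$. Fix $Z$, and map $S\setminus Z$
into the copy of $T^-$ in $W_a$. This is an embedding into $B$, and it sends all
true head atoms of the instance into $U$. So $G$ supports $U$, a contradiction.

\emph{Case 2: $W_a$ contains an induced path $z_0\to\dots\to z_k$ with no arc in
$U$.} Take the subgraph of $C$ induced on $C_0$ and $z_0',z_0,\dots,z_k$.
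Complete the path to an $i$-arm with a new copy of $K_i$, and call the result
$D$. It is connected and contains all of $K_1,\dots,K_n$, so it is a stable
model. The set $U_0$ of arcs of $D$ that belong to $U$ contains $u$, so some
instance of a rule of $G$ supports $U_0$ in $D$.

The set $S$ of values of its variables misses some $z_b$. Let $Z$ be the part of
$S$ in the new arm beyond $z_b$. No arc joins $Z$ and $S\setminus Z$. Fix
$S\setminus Z$, and map $Z$ to the corresponding vertices of the $i$-arm of $T$.
This is an embedding into $B$. An arc belongs to $U_0$ iff its image belongs to
$U$, because neither the arcs within $Z$ nor the arcs of $T$ are in $U$. So $G$
supports $U$, again a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons}}

By Theorem~\ref{thm:pack}, (i) implies (ii). For the converse we construct a
stable model so symmetric that predicates of arity less than $r$ can carry no
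information in it. The construction is a standard amalgamation over closed
substructures \citep[cf.][]{hru93}.

\paragraph{Systems.}
A \emph{block} is an isomorphic copy of $[M]$ for a nonempty network $M$. It is
\emph{good} if $M$ is good. A \emph{system} is a set of \emph{points} with a
family of blocks on subsets of these points, such that distinct blocks share
fewer than $r$ points. We regard a system as the interpretation whose atoms are
the atoms of its blocks. Every atom involves at least $r$ distinct points. So it
belongs to exactly one block, and each block is a substructure.

If an instance of a rule of $P_\Sigma$ has a true body, then all its atoms are
atoms of the block that contains its input atom. Thus a system satisfies the
rules, and a set of atoms within a block can be supported only within that block.
Together with (L2) and~\eqref{eq:good}, this shows that a nonempty system is a
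stable model of $P_\Sigma$ iff all its blocks are good.

A subsystem $A$ of a system $A'$ is \emph{closed} if every block of $A'$ that is
not a block of $A$ has fewer than $r$ points in $A$. The following facts are
immediate from this definition.
\begin{itemize}
\item A closed subsystem is a substructure.
\item A single block is closed, and so is any set of fewer than $r$ points.
\item Closedness is transitive, and each member of a chain of closed extensions
is closed in the union.
\item If two systems intersect in a common closed subsystem, then their union is
a system in which both are closed. We call this operation \emph{gluing}.
\end{itemize}

\paragraph{A symmetric stable model.}
There is a countable system $\Omega$ with good blocks, which is the union of a
chain of finite closed subsystems and has the following property. If $A$ is a
finite closed subsystem of $\Omega$, and $A$ is closed in a finite system $A'$
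with good blocks, then $A'$ is isomorphic over $A$ to a closed subsystem of
$\Omega$. To construct $\Omega$, start from the empty system and glue on one such
$A'$ at each step. Only countably many pairs $(A,A')$ arise up to isomorphism
over $A$, so all of them can be treated.

Taking $A$ empty shows that every finite system with good blocks embeds into
$\Omega$ as a closed subsystem. By the same property, an isomorphism between
finite closed subsystems of $\Omega$ can be extended so that its domain, or its
range, includes any given member of the chain. Going back and forth extends it to
an automorphism. In particular, every bijection between two sets of fewer than
$r$ points extends to an automorphism of $\Omega$.

\begin{proof}[Proof that (ii) implies (i)]
Let $P'$ be as in (ii), and suppose that $\Sigma$ does not pack into $\bw$. As in
Section~\ref{app:pack}, assume that $P'$ consists of $G_1,\dots,G_t$, and that
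the predicates in $Q$ and the new predicates are intensional in each $G_j$. Let
$k\ge1$ bound the number of variables in a rule.

\emph{Step 1: the new predicates.} The stable model $\Omega$ of $P_\Sigma$ has
exactly one expansion to a stable model of $P'$. An automorphism of $\Omega$
takes this expansion to a stable expansion, and therefore preserves it. The new
predicates have arity less than $r$. So the truth value of each of them depends
only on which of its arguments are equal. From now on we expand \emph{every}
system by interpreting the new predicates according to these same equality
patterns. Embeddings remain embeddings, and every copy of $\Omega$ is a stable
model of $P'$.

\emph{Step 2: the network $B$.} For each nonempty good network $M$, identify
$[M]$ with a block of $\Omega$. For $j\le t$ and nonempty $U_0\subseteq V(M)$,
choose an instance of a rule of $G_j$ that supports $U_0$ in $\Omega$. The set
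$X$ of values of its variables may contain points outside $[M]$. Let
$S_j(M,U_0)$ be the set of vertices $v$ of $M$ with $(v,b)\in X$ for some $b$.
Let $H_j(M,U_0)\subseteq U_0$ be the set of true head atoms of the instance. Take
$B$ from Lemma~\ref{lem:cert}.

\emph{Step 3: supporting the subsets of $V(B)$.} Start with the single block
$[B]$. For each $j\le t$ and each nonempty $U\subseteq V(B)$, take $M$, $U_0$,
$S$, $H$ and $\varphi$ from Lemma~\ref{lem:cert}. Take a copy of $\Omega$ and
remove the block $[M]$ from its family of blocks, keeping all points. Attach this
copy to $[B]$ by identifying $(v,b)$ with $(\varphi(v),b)$ for all $v\in S$ and
$b\le r$; all its other points are new. Every remaining block of the copy has
fewer than $r$ points in $[B]$, and different copies meet only within $[B]$. So
the result is a system $\Omega_0$.

Consider the instance chosen for $j$, $M$, $U_0$, and the map $g:X\to\Omega_0$
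given by the copy attached for $j$ and $U$. We check that $g$ is an embedding.
The atoms of $[B]$ over $g(X)$ correspond to the atoms of $[M]$ over $X$, since
$\varphi$ is an embedding and points outside $[M]$ go to points outside $[B]$.
The other blocks of this copy are unchanged. A block of a different copy has
fewer than $r$ points in $g(X)$ and contributes no atom. New predicates depend
only on equality.

Transport the instance along $g$. Its body is true, and its true head atoms form
$\varphi(H)$. The atoms of its positive body that belong to $V(B)$ lie in
$\varphi(S\setminus U_0)$. By~\eqref{eq:cert}, it supports $U$ in $\Omega_0$.

\emph{Step 4: supporting the other atoms.} Extend $\Omega_0$ in countably many
steps. At each step, glue on a new copy of $\Omega$ along a good block or along a
set of fewer than $r$ points. Arrange that every such block and every such set
that ever appears is treated. Let $\Omega^*$ be the union. Both $\Omega_0$ and
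the copies of $\Omega$ glued on in this step are closed in $\Omega^*$, and so
they are substructures of it.

\emph{Step 5: $\Omega^*$ is a stable model of $P'$.} Let $Y$ be a finite set of
points of $\Omega^*$. Only finitely many blocks have $r$ or more points in $Y$.
Form the finite system consisting of $Y$ and these blocks with their points. If
$[B]$ is among them, replace it by $[B^+]$, using new points. The result has good
blocks and has the same atoms over $Y$ as $\Omega^*$. So the substructure on $Y$
embeds into $\Omega$. Since $Y$ was arbitrary, $\Omega^*$ satisfies all rules of
$P'$.

Let $U$ be a nonempty set of intensional atoms of $\Omega^*$. Suppose that it
contains an atom of a good block or an atom with a new predicate. That atom lies
in one of the copies of $\Omega$ from Step~4, so every $G_j$ supports $U$ by
(L2). Otherwise $U\subseteq V(B)$, and every $G_j$ supports $U$ by Step~3. By
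Lemma~\ref{lem:support}, $\Omega^*$ is a stable model of $P'$.

The block $[B]$ is not good, so the restriction of $\Omega^*$ to
$\sigma(P_\Sigma)$ is not a stable model of $P_\Sigma$. This contradicts the
assumption that $P'$ is a conservative extension.
\end{proof}

\end{document}
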